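# Design thresholds for relative entropy of random states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average relative entropy of two independent random states is known exactly for the Hilbert-Schmidt and Bures-Hall ensembles. We determine how far these formulas survive when the ensembles are replaced by exact $t$-designs. Let $m$ be the system dimension and $n$ the environment dimension of the second state. For fixed $n-m\ge0$, the relative entropy concentrates at the known average for all $t$-designs if and only if $t/m\to\infty$ when the second ensemble is Hilbert-Schmidt, and if and only if $t/m^2\to\infty$ when it is Bures-Hall. The lower bounds come from the largest probability with which a design can be singular, which we find for all $m$ and $t$ up to factors depending only on $n-m$. When $n/m\to c\in(1,\infty)$, the threshold falls to order $\ln m$ and equals $(2+o(1))\ln m/\ln c$ in the Hilbert-Schmidt case.

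## 1 Introduction and Main Results

Random states are a standard model of generic quantum systems, and the Hilbert-Schmidt (HS) and Bures-Hall (BH) ensembles are the two main examples. In applications they are usually replaced by designs, which match only finitely many moments. This raises the question of how many moments a given random state formula needs. We answer it for the relative entropy
$$D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma).$$

Let $\rho_*$ and $\sigma_*$ be independent states of dimension $m\ge2$, each from either ensemble, with integer environment dimensions $n_1\ge m$ and $n=m+\alpha\ge m$. Following an asymptotic calculation of Kudler-Flam [1], Wei [2] evaluated
$$\bar D=\mathbb E\,D(\rho_*\|\sigma_*)=\mathbb E\operatorname{tr}\rho_*\ln\rho_*-\frac1m\mathbb E\operatorname{tr}\ln\sigma_* \tag{1}$$
in closed form. For $n_1=n=m$, it tends to $3/2$ for two HS states and to $1+2\ln2$ for two BH states. Wei and Wei [3] computed the variance and showed that $\bar D$ is the typical value when the dimension differences are fixed.

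A random density matrix $\sigma$ is a *$t$-design* for $\sigma_*$ if $\mathbb E\,\sigma^{\otimes t}=\mathbb E\,\sigma_*^{\otimes t}$, cf. [4]. It is then also a design of every lower order. HS designs are exactly the reduced states of pure state $t$-designs on $\mathbb C^m\otimes\mathbb C^n$, as one sees by purifying with a Haar unitary on the environment. We say that an order $t=t(m)$ *suffices* if
$$D(\rho\|\sigma)-\bar D\to0\quad\text{in probability as }m\to\infty \tag{2}$$
for every sequence of independent $t$-designs $\rho$ for $\rho_*$ and $\sigma$ for $\sigma_*$.

The closest earlier result is due to Liu, Lloyd, Zhu and Zhu [5]. They showed that order $O(\ln m)$ brings all Rényi entanglement entropies, including the min-entropy, within a constant of their maximum. We find that relative entropy at an equal bipartition needs an exponentially larger order. The obstruction is measured by
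$$p(m,t)=\sup\{\mathbb P(\det\sigma=0):\ \sigma\text{ is a }t\text{-design for }\sigma_*\}.$$

**Proposition 1.** *For all $m\ge2$ and $t\ge1$, with implied constants depending only on $\alpha$,*
$$p_{\rm HS}(m,t)\asymp\left(\frac{m^3}{(m+t)(m^2+t)}\right)^{\alpha+1},\qquad p_{\rm BH}(m,t)\asymp\left(\frac{m^2}{m^2+t}\right)^{2\alpha+1}. \tag{3}$$
*In the HS case, an explicit $t$-design is singular with probability exactly*
$$\prod_{j=0}^{\alpha}\frac{m+j}{m+j+\lceil t/2\rceil}\cdot\frac{mn-1-j}{mn-1-j+t}. \tag{4}$$

Since $D(\rho_*\|\sigma)=\infty$ for singular $\sigma$, no finite order guarantees even a finite mean. This is why (2) is stated in probability. The next proposition is our main result.

**Proposition 2.** *Fix $\alpha$, and let $\rho_*$ come from either ensemble with any $n_1\ge m$. An order $t$ suffices if and only if*
$$t/m\to\infty\quad(\sigma_*\text{ from HS}),\qquad\qquad t/m^2\to\infty\quad(\sigma_*\text{ from BH}).$$
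*In the sufficiency direction, the order of $\rho$ only needs to tend to infinity.*

The two thresholds differ because the smallest eigenvalue lives on the scale $m^{-3}$ for HS and $m^{-4}$ for BH. A design of order $t$ controls the spectrum down to the scale
$$u_t=\frac{m+t}{t^2(m^2+t)}. \tag{5}$$
Below the HS threshold, the formula also fails for states of full rank, and by any prescribed positive amount.

**Proposition 3.** *In the setting of Proposition 2, let $\rho$ be a design whose order tends to infinity, independent of $\sigma$.*

*(a) If the order of $\sigma$ tends to infinity, then $\mathbb P(D(\rho\|\sigma)<\bar D-\varepsilon)\to0$ for every $\varepsilon>0$.*

*(b) If $\sigma_*$ is from HS and $t=o(m)$, then for every $\Delta\in(0,\infty)$ there are almost surely invertible $t$-designs $\sigma$ with $D(\rho\|\sigma)-\bar D\to\Delta$ in probability.*

The last proposition covers the rest of the limiting regime considered in [2].

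**Proposition 4.** *Let $n/m\to c\in(1,\infty)$ and $0<\varepsilon<1$, with $\rho_*$ as in Proposition 2. If $t\le(2-\varepsilon)\ln m/\ln c$, then $p(m,t)\to1$ for both ensembles. An order $t\ge(2+\varepsilon)\ln m/\ln c$ suffices when $\sigma_*$ is from HS. An order $t\ge C_c\ln m$ suffices when $\sigma_*$ is from BH, where $C_c$ depends only on $c$.*

We do not determine the best constants in (3) or the best $C_c$. The lower bounds concern worst-case designs, and particular circuit ensembles may do better.

Several ideas in the proofs have precedents. Gaussian quadrature is the classical tool for extremal moment problems, and Hung [6] applied it to a single entry of a unitary design. The design behind (4) is a Laguerre counterpart of the discrete ensembles of Tao [7] and Lagarias and Rodgers [8]. That construction does not reach the BH threshold, since the BH interaction is not polynomial. There we resample one randomly marked eigenvalue and bound a quadrature weight by a logarithmic integral, in the manner of Szegő [9]. The fixed point argument for Proposition 4 is of the type used for spherical designs [10].

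## 2 Proofs of Main Results

Section 2.1 collects eigenvalue estimates for the two ensembles, and Section 2.2 transfers them to designs. Section 2.3 constructs the designs and proves the propositions. The letter $C$ denotes constants that may depend on $\alpha$ when $\alpha$ is fixed, and on $c$ and $\varepsilon$ in Proposition 4.

### 2.1 Eigenvalues of generic state ensembles

Put $b=0$ for HS and $b=1$ for BH, and let
$$\theta=\alpha+1-\frac b2,\qquad \beta=\frac1{2+b},\qquad d=mn-\frac{bm^2}2 .$$
Note that $\beta\le\theta$. We use the following standard facts [11, 12, 13]. Let $\mathbb P_{m,\alpha}$ be the law on $(0,\infty)^m$ with density
$$\frac1{Z_{m,\alpha}}\prod_i x_i^{\theta-1}e^{-x_i}\prod_{i<j}\frac{(x_i-x_j)^2}{(x_i+x_j)^b}, \tag{6}$$
where
$$Z^{\rm HS}_{m,\alpha}=\prod_{j=1}^m j!\,\Gamma(j+\alpha),\qquad Z^{\rm BH}_{m,\alpha}=\frac{\pi^{m/2}}{2^{m(m+2\alpha-1)}}\prod_{j=1}^m\frac{j!\,\Gamma(j+2\alpha)}{\Gamma(j+\alpha)}.$$
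The sum $T=\sum x_i$ is a Gamma$(d)$ variable independent of $x/T$, which is the spectrum of $\sigma_*$. The $x_i$ are distributed as the eigenvalues of
$$X=GYY^\dagger G^\dagger, \tag{7}$$
where $Y$ is an $m\times n$ standard complex Gaussian matrix. For HS, $G=I$. For BH, $G=(I+U)/2$, where $U$ is an independent unitary with density proportional to $|\det(I+U)|^{2\alpha}$.

Separating one coordinate $x$ from the others $y=(y_1,\dots,y_{m-1})$ gives
$$m\,\mathbb P_{m,\alpha}(dx,dy)=k_m\,x^{\theta-1}e^{-x}\prod_j\frac{(1-x/y_j)^2}{(1+x/y_j)^b}\,dx\;\mathbb P'(dy), \tag{8}$$
where $\mathbb P'=\mathbb P_{m-1,\alpha+2-b}$ and
$$k_m=\frac{mZ_{m-1,\alpha+2-b}}{Z_{m,\alpha}}=\frac1{\Gamma(\theta)}\binom{m+(1+b)\alpha}{m-1}.$$
For fixed $\alpha$ we have $k_m\asymp m^{(1+b)\theta}$. Under $\mathbb P'$, the sum $T'=\sum y_j$ is a Gamma$(d-\theta)$ variable.

The kernels $(y-x)_+^2$ and $(x+y)^{-1}$ are totally positive of order two. The ordered eigenvalues therefore satisfy the FKG inequality [14]: reweighting by an increasing function cannot raise the mean of a decreasing function.

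Let $\mathcal N_\sigma(u)$ be the number of eigenvalues of $\sigma$ in $[0,u]$.

**Lemma 1.** *The following hold for both ensembles.*

*(i) For $z\ge0$, $\ \mathbb E'\prod_j(1+z/y_j)\le\exp\big(5(m^{1+b}z)^\beta\big)$.*

*(ii) $\mathbb P(\lambda_{\min}(\sigma_*)\le u)\le2k_m(2du)^\theta/\theta$. For fixed $\alpha$, with $w=m^{3+b}u$,*
$$\mathbb E\,\mathcal N_{\sigma_*}(u)\le C\min(w^\theta,w^\beta). \tag{9}$$

*(iii) There is an absolute constant $C_0\ge1$ such that, for all $n\ge m$ and integers $r\ge1$,*
$$\mathbb E\operatorname{tr}\sigma_*^r\le m\left(\frac{C_0(m+r)}{m^2}\right)^r,\qquad \operatorname{Var}\Big(\frac1m\operatorname{tr}(m\sigma_*)^r\Big)\le\frac{C_r}{m^2}, \tag{10}$$
*where $C_r$ depends only on $r$.*

*Proof.* (i) Raising $\alpha$ reweights (6) by an increasing function, so it is enough to treat $\mathbb P_{m-1,1}$. The mean then equals $\mathbb E\det(z+X)/\mathbb E\det X$, where $X$ is the model (7) of size $m-1$ with $\alpha=0$. Averaging over $Y$ gives
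$$\mathbb E\det(z+X)=\sum_j z^j\,\frac{(m-1)!}{j!}\,\mathbb E\,e_{m-1-j}(G^\dagger G),$$
where $e_j$ denotes an elementary symmetric polynomial of the eigenvalues. For HS, the ratio is
$$\sum_j\binom{m-1}j\frac{z^j}{j!}\le\sum_j\frac{(mz)^j}{j!^2}\le e^{2\sqrt{mz}}.$$
For BH, Heine's identity writes $\mathbb E\det(z+2+U+U^\dagger)$ as a tridiagonal Toeplitz determinant, whose value is $\sum_j\binom{m+j}{2j+1}z^j$. The ratio is thus
$$\sum_j\frac{(4z)^j}{m\,j!}\binom{m+j}{2j+1}\le\sum_j\frac{(4m^2z)^j}{j!^3}\le e^{3(4m^2z)^{1/3}}.$$

(ii) Restrict (8) to $x<\min_j y_j$. The restricted product is at most $1$ and is increasing in $y$. The first property gives $\mathbb P(x_{\min}\le z)\le k_mz^\theta/\theta$. The second, with FKG, shows that given $x_{\min}$ the expected number of other coordinates below $z$ is at most
$$\mathbb E'\#\{y_j\le z\}\le\log_2\mathbb E'\prod_j(1+z/y_j).$$
Hence
$$\mathbb E\,\#\{x_i\le z\}\le\min(1,k_mz^\theta/\theta)\,\big(1+8(m^{1+b}z)^\beta\big).$$
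Since $T$ is independent of $x/T$ and $\mathbb P(T\le2d)\ge1/2$, both claims follow on taking $z=2du$.

(iii) The first bound follows from $x_i\le\|Y\|^2$, the standard estimate $\mathbb E\|Y\|^{2r}\le(C(n+r))^r$ with $C$ absolute, and $\mathbb E\,T^r\ge(mn/2)^r$.

For the second bound, pass to the ordered variables $s_i=\sqrt{x_i}$. Their density is $e^{-\sum s_i^2}$ times a log-concave function. Indeed, $2\theta-1\ge0$ and the HS pair factor is log-concave. The negative logarithm of the BH pair factor is, up to a constant,
$$\ln\big((s_i-s_j)^{-2}+(s_i+s_j)^{-2}\big),$$
which is convex because sums of log-convex functions are log-convex. The Brascamp-Lieb inequality [15] now gives
$$\operatorname{Var}\sum_i x_i^r\le2r^2\,\mathbb E\sum_i x_i^{2r-1}\le C_r\,mn^{2r-1}.$$
The mean of $\sum x_i^r$ is at least $m(n/2)^r$, so its relative variance is at most $C_r/m^2$. As $\sum x_i^r=T^r\operatorname{tr}\sigma_*^r$ has independent factors, the relative variance of $\operatorname{tr}\sigma_*^r$ is no larger. ∎

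### 2.2 Estimates for designs

**Lemma 2.** *For fixed $\alpha$, the bound (9) holds for every $t$-design $\sigma$ and all $u\ge u_t$, with $u_t$ as in (5).*

*Proof.* Put $\ell=\alpha+2$, $\tau=m+t$ and $L=\min(1,12C_0\tau/m^2)$. Then $L\ge1/m$ and $L/t^2\le Cu_t$. If $u>L$, then $w^\theta\ge w^\beta\ge m$ and there is nothing to prove. Otherwise, let $M$ be the largest odd integer with $\ell(M-1)\le t$ and $u':=L/M^2\ge u$. Maximality gives $u'\le Cu$.

Define a polynomial $q$ of degree $(M-1)/2$ by
$$q(\sin^2\phi)=\frac{\sin M\phi}{M\sin\phi}.$$
It satisfies $q\ge2/\pi$ on $[0,M^{-2}]$. We also have $q(v)^2\le\min(1,1/(M^2v))$ on $[0,1]$ and $q(v)^2\le(4v)^{M-1}$ for $v\ge1$. Therefore, for $\lambda\in[0,1]$,
$$(2/\pi)^{2\ell}\,\mathbf 1_{\lambda\le u}\le q(\lambda/L)^{2\ell}\le\min\big(1,(u'/\lambda)^\ell\big)+\mathbf 1_{L<1}\,4^{-\tau}(4\lambda/L)^{2\tau}.$$
The middle expression has degree at most $t$, so its sum over the eigenvalues has the same mean for $\sigma$ and $\sigma_*$. By (10),
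$$(2/\pi)^{2\ell}\,\mathbb E\,\mathcal N_\sigma(u)\le\int_0^1\mathbb E\,\mathcal N_{\sigma_*}(u'h^{-1/\ell})\,dh+m4^{-\tau}.$$
Since $\beta\le\theta<\ell$, (9) bounds the integral as required. The last term is at most $C\tau^{-2\theta}$, and it is absorbed because $m^{3+b}u'\ge\tau^{-2}$. ∎

The next lemma shows that only small eigenvalues of $\sigma$ can spoil (2). Let $\lambda_i$ and $\psi_i$ be the eigenvalues and eigenvectors of $\sigma$. For $0<\eta<1$, with the convention $0\cdot\infty=0$, put
$$\mathcal E_\eta=\sum_i\langle\psi_i|\rho|\psi_i\rangle\ln_+\frac{\eta}{m\lambda_i},\qquad R_\eta=\int_0^\eta\frac{\mathbb E\,\mathcal N_{\sigma_*}(z/m)}{mz}\,dz .$$
Thus $R_\eta$ is the mean of $\mathcal E_\eta$ for the pair $(\rho_*,\sigma_*)$.

**Lemma 3.** *Let $\rho,\sigma$ be independent designs whose orders tend to infinity, with any $n_1,n\ge m$. For fixed $\eta$,*
$$D(\rho\|\sigma)-\bar D=\mathcal E_\eta-R_\eta+o_{\mathbb P}(1). \tag{11}$$

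*Proof.* Put $f(z)=z\ln z$ and $g(z)=-\ln\max(z,\eta)$. Then
$$D(\rho\|\sigma)=\frac1m\operatorname{tr}f(m\rho)+\operatorname{tr}\rho\,g(m\sigma)+\mathcal E_\eta .$$
The first two moments of $\rho$ are unitarily invariant. For a fixed Hermitian $H$, this and (10) give
$$\mathbb E\operatorname{tr}\rho H=\frac{\operatorname{tr}H}m,\qquad\operatorname{Var}(\operatorname{tr}\rho H)\le\frac{\mathbb E\operatorname{tr}\rho^2}{m^2-1}\operatorname{tr}H^2\le\frac{C\operatorname{tr}H^2}{m^3}. \tag{12}$$
We may therefore replace $\operatorname{tr}\rho\,g(m\sigma)$ by $m^{-1}\operatorname{tr}g(m\sigma)$.

It remains to show that $m^{-1}\operatorname{tr}f(m\rho)-m^{-1}\mathbb E\operatorname{tr}f(m\rho_*)\to0$ in $L^1$, and likewise for $g$ and $\sigma$. Choose a polynomial $P$ within $\varepsilon$ of $f$ on $[0,4C_0]$. There is a constant $C_P$ such that
$$|f(z)-P(z)|\le\varepsilon+C_P(z/4C_0)^r\qquad\text{for all }z\ge0,\ r\ge\max(2,\deg P).$$
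Fix such an $r$ with $C_P2^{-r}\le\varepsilon$. By (10), replacing $f$ by $P$ costs at most $2\varepsilon$ in $L^1$ for large $m$, for both $\rho$ and $\rho_*$. For large $m$, the polynomial statistic has the same mean and variance for $\rho$ and $\rho_*$, and the variance tends to zero by (10). The argument for $g$ is identical. ∎

### 2.3 Construction of designs and thresholds

We specify designs by their spectra and take Haar distributed eigenvectors. The entries of $\int(V\Lambda V^\dagger)^{\otimes t}dV$ are symmetric homogeneous polynomials of degree $t$ in the spectrum $\Lambda$, so only the means of such polynomials need to be matched. We write $s=\lceil t/2\rceil$ and $(d)_t=\Gamma(d+t)/\Gamma(d)$.

#### Proof of Proposition 1

*Upper bounds.* Lemma 2 gives $p(m,t)\le C\min(1,m^{3+b}u_t)^\theta$. This is the upper bound in (3), as one checks separately for $t\ge m^{1+b}$ and $t<m^{1+b}$.

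*Hilbert-Schmidt construction.* We include a parameter $\xi$ for later use. Let $N=m+s$, let $\varphi_j$ be the orthonormal polynomials for the weight $x^\alpha e^{-x}$, and let $K_N=\sum_{j<N}\varphi_j^2$. Then $K_N(0)=k_N$. The zeros of $\varphi_N$ have sum $N(N+\alpha)$ and reciprocal sum $N/(\alpha+1)$, so they lie in $[1/N,N(N+\alpha)]$.

For $0\le\xi<1/N$, there is a positive $N$-point quadrature rule for this weight that is exact up to degree $2N-2$ and has $\xi$ as a node. The weight of $\xi$ is $1/K_N(\xi)$, and the other nodes lie between zeros of $\varphi_N$ [9, 16].

In (6), replace each measure $x_i^\alpha e^{-x_i}dx_i$ by this rule and multiply by $T^t/(d)_t$. Take $x/T$ as the spectrum. For a homogeneous polynomial $F$ of degree $t$, the function
$$T^tF(x/T)\prod_{i<j}(x_i-x_j)^2=F(x)\prod_{i<j}(x_i-x_j)^2$$
has degree at most $t+2(m-1)\le2N-2$ in each variable, so the rule integrates it exactly. The choice $F=T^t$ shows that the new measure has mass one. General $F$ shows that it defines a $t$-design.

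Using exactness in the other $m-1$ variables, we find as in (8) that
$$\mathbb P(\xi\text{ is one of the }x_i)=\frac{k_m}{K_N(\xi)\,(d)_t}\;\mathbb E'\Big[(\xi+T')^t\prod_j(1-\xi/y_j)^2\Big]. \tag{13}$$
At $\xi=0$ this equals $(k_m/k_N)\,(d-\theta)_t/(d)_t$, which is (4). Each of the $\alpha+1$ factors in (4) is at least $\tfrac34m^3/((m+t)(m^2+t))$.

*Bures-Hall construction.* Sample $\sigma_*$ and mark at most one eigenvalue, choosing the $j$-th smallest with probability $2^{-j}$. If none is marked, keep the spectrum. Otherwise write the spectrum as $(a,(1-a)\mu)$, where $a$ is the marked eigenvalue, and put $v=a/(1-a)$.

Substitute $y=T'\mu$ and $x=T'v$ in (8) and integrate out $T'$. The joint measure of $(v,\mu)$ is $\nu_\mu(dv)\,\mathbb P'(d\mu)$, where
$$\nu_\mu(dv)=\kappa\,\frac{v^{\theta-1}}{(1+v)^{d}}\,2^{-1-\#\{\mu_j<v\}}\prod_j\frac{(1-v/\mu_j)^2}{1+v/\mu_j}\,dv,\qquad\kappa=\frac{k_m\Gamma(d)}{\Gamma(d-\theta)}\asymp m^{4\theta}.$$
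For each $\mu$, regard $\nu_\mu$ as a measure in $a\in(0,1)$. Replace it by its Gauss-Radau rule with $s+1$ nodes in $[0,1)$, one of which is $0$. This rule is positive, is exact up to degree $2s\ge t$, and depends measurably on $\mu$. The spectrum is affine in $a$, so the result is a $t$-design. It is singular with probability $\mathbb E'W(\mu)$, where $W(\mu)$ is the weight of the node $0$.

By exactness, $W(\mu)=\int q(a)^2d\nu_\mu$, where $q$ is the Lagrange polynomial of that node. It has degree $s$ and $q(0)=1$. Hence
$$Q(v)=(1+v)^s\,q\Big(\frac v{1+v}\Big)\prod_j(1-v/\mu_j)$$
is a polynomial with $Q(0)=1$. Put $h=d+2s$ and $\delta=h^{-2}$. Since $2^{-\#\{\mu_j<v\}}\ge\prod_j(1+v/\mu_j)^{-1}$,
$$W(\mu)\ge\frac{\kappa\,\delta^\alpha}2\int_\delta^\infty F(v)\,\frac{dv}{\sqrt v},\qquad F(v)=\frac{Q(v)^2}{(1+v)^h\prod_j(1+v/\mu_j)^2}.$$

Substitute $v=\delta(1+\zeta^2)$, and let $\mathbb E_\zeta$ denote the mean over a standard Cauchy variable $\zeta$. The integral equals $\pi\sqrt\delta\;\mathbb E_\zeta\big[F(v)\,|\zeta|\sqrt{1+\zeta^2}\,\big]$. Jensen's inequality and the identity $\mathbb E_\zeta\ln(A^2+B^2\zeta^2)=2\ln(A+B)$ for $A\ge0$, $B>0$ give
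$$W(\mu)\ge\pi\kappa\,\delta^\theta\exp\big(\mathbb E_\zeta\ln F(v)\big). \tag{14}$$

We bound the three factors of $F$ in turn. First, the Cauchy law is harmonic measure of the upper half-plane at $\mathrm i$, so $\mathbb E_\zeta\ln|\zeta-z|\ge\ln|\mathrm i-z|$ for every complex $z$. Factoring $Q(\delta(1+\zeta^2))$ as a polynomial in $\zeta$ yields
$$\mathbb E_\zeta\ln|Q(v)|\ge\ln|Q(0)|=0.$$
Second,
$$h\,\mathbb E_\zeta\ln(1+v)=2h\ln\big(\sqrt{1+\delta}+\sqrt\delta\big)\le2.$$
Third, $T'$ is independent of $\mu$ and has mean at most $d$. Jensen's inequality and Lemma 1(i) therefore give
$$\mathbb E'\sum_j\ln\Big(1+\frac v{\mu_j}\Big)\le\ln\mathbb E'\prod_j\Big(1+\frac{vd}{y_j}\Big)\le5(m^2vd)^{1/3}\le5\big(2(1+\zeta^2)\big)^{1/3}.$$
The right side has a finite Cauchy mean because $1/3<1/2$.

Averaging (14) over $\mu$, with one more use of Jensen's inequality, we obtain
$$\mathbb E'W(\mu)\ge\frac{\kappa\,\delta^\theta}C\ge\frac1C\Big(\frac{m^2}{m^2+t}\Big)^{2\theta}.$$
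This is the lower bound in (3), since $2\theta=2\alpha+1$. ∎

#### Proof of Proposition 2

Suppose that $t/m^{1+b}$ is bounded along a subsequence. Along it, Proposition 1 gives designs $\sigma$ that are singular with probability bounded away from zero. Then (2) fails for $\rho=\rho_*$.

For the converse, first assume only that $\sigma$ has order $t\ge\sqrt m$. Then $u_t\le2/m^2$, so Lemma 2 gives $\mathbb E\,\mathcal N_\sigma(z/m)\le Cmz^\beta$ for $z\ge2/m$. Let $\mathcal E'_\eta$ be the part of $\mathcal E_\eta$ that comes from eigenvalues $\lambda_i\ge m^{-7}$. Using $\mathbb E\rho=I/m$ and (9),
$$\mathbb E\,\mathcal E'_\eta\le\int_{m^{-6}}^\eta\frac{\mathbb E\,\mathcal N_\sigma(z/m)}{mz}\,dz\le C\eta^\beta+Cm^{-\beta}\ln m,\qquad R_\eta\le C\eta^\beta. \tag{15}$$

If $t/m^{1+b}\to\infty$, then $m^{3+b}u_t\to0$. Lemma 2 at $u=\max(u_t,m^{-7})$ then shows that $\mathcal E_\eta=\mathcal E'_\eta$ with probability tending to one. Inserting (15) into (11), and letting first $m\to\infty$ and then $\eta\to0$, proves (2). ∎

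#### Proof of Proposition 3

Part (a) follows from (11), since $\mathcal E_\eta\ge0$ and $R_\eta\le C\eta^\beta$.

For (b), increase $t$ if necessary so that $\sqrt m\le t=o(m)$. For large $m$, use the HS construction with $\xi=e^{-\Delta m}$. All nodes are positive, so $\sigma$ is invertible. Each $\varphi_j^2$ decreases to the left of its zeros, so $K_N(\xi)\le K_N(0)$. Moreover, $\prod_j(1-\xi/y_j)^2\ge1-2\xi\sum_j1/y_j$. FKG and the inverse Wishart mean give
$$\mathbb E'\Big[T'^{\,t}\sum_j\frac1{y_j}\Big]\le\mathbb E'\big[T'^{\,t}\big]\,\frac{m-1}{\alpha+2}.$$
The probability (13) is therefore at least $1-m\xi$ times (4), and so it tends to one.

On that event, $1/N\le T\le mN(N+\alpha)$. The smallest eigenvalue $\lambda_1=\xi/T$ satisfies $-m^{-1}\ln\lambda_1\to\Delta$, and all other eigenvalues exceed $m^{-7}$ for large $m$. By (12), $m\langle\psi_1|\rho|\psi_1\rangle\to1$ in probability. Hence $\mathcal E_\eta=\Delta+\mathcal E'_\eta+o_{\mathbb P}(1)$, and (11) and (15) finish the proof. ∎

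#### Proof of Proposition 4

*Singular HS designs.* We may take $t=\lfloor(2-\varepsilon)\ln m/\ln c\rfloor$. Let $z_i$ be the eigenvalues of $m\sigma_*$, and let
$$J=\big[(1-\sqrt{m/n})^2,\ (1+\sqrt{m/n})^2\big].$$
With probability tending to one, the empirical law of the $z_i$ is within Kolmogorov distance $m^{-1/4}$ of the Marchenko-Pastur law on $J$. This follows from the rate $O_{\mathbb P}(m^{-2/5})$ for $YY^\dagger/n$ [17, Chapter 8] and from $T/d=1+O_{\mathbb P}(1/m)$. On this event we will move one eigenvalue to zero while keeping the first $t$ power sums. Off the event we change nothing.

Let $z_0$ be the smallest eigenvalue in $J$, and let $S$ index the other eigenvalues in $J$. On real polynomials of degree less than $t$, put
$$\langle f,g\rangle=\frac1m\sum_{i\in S}f(z_i)g(z_i),\qquad\|f\|^2=\langle f,f\rangle .$$
By Markov's polynomial inequality, $|f|\ge\frac12\sup_J|f|$ on a subinterval of length at least $t^{-2}/C$. That subinterval contains at least $mt^{-3}/C$ of the points. Hence
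$$\sup_J|f|\le Ct^{3/2}\|f\|. \tag{16}$$

Define a continuous map $\Phi$ on this space by requiring that, for all polynomials $P$ of degree at most $t$,
$$m\langle\Phi(f),P'\rangle=P(z_0)-P(0)-\sum_{i\in S}\big[P(z_i+f(z_i))-P(z_i)-f(z_i)P'(z_i)\big].$$
Chebyshev's growth bound, applied to $P-P(z_0)$, gives
$$|P(z_0)-P(0)|\le C(n/m)^{t/2}\sup_J|P'|\le Cm^{1-\varepsilon/3}\sup_J|P'|.$$
If $\|f\|\le m^{-\varepsilon/4}$, then $|f|\le t^{-2}$ on $J$ for large $m$. Within distance $t^{-2}$ of $J$ we have $|P''|\le Ct^2\sup_J|P'|$. With (16), these bounds give
$$\|\Phi(f)\|\le Ct^{7/2}\big(m^{-\varepsilon/3}+m^{-\varepsilon/2}\big)\le m^{-\varepsilon/4}$$
for large $m$.

Brouwer's theorem provides a fixed point $f$ in this ball. We take the lexicographically least one, which is a measurable choice. Replace $z_0$ by $0$ and $z_i$ by $z_i+f(z_i)>0$ for $i\in S$. The fixed point equation says that the sum of $P$ over the spectrum is unchanged whenever $\deg P\le t$. This gives a $t$-design that is singular with probability tending to one.

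*Singular BH designs.* Apply the same modification to the factor $YY^\dagger$ in (7), keeping its trace and eigenvectors, and call the result $\tilde X$. Then $\mathbb E\tilde X^{\otimes t}=\mathbb EX^{\otimes t}$. After reweighting by $(\operatorname{tr}\tilde X)^t/(d)_t$, the state $\tilde X/\operatorname{tr}\tilde X$ is a BH $t$-design. It can be invertible only on the exceptional event $B$, where $\tilde X=X$. The new probability of $B$ is
$$\frac{\mathbb E[T^t\mathbf 1_B]}{(d)_t}\le\frac{\sqrt{\mathbb P(B)\,(d)_{2t}}}{(d)_t},$$
which tends to zero because $t^2=o(d)$.

*Sufficiency.* Since $k_m\le4^n/\Gamma(\theta)$ and $\theta/n\to1-1/c$, Lemma 1(ii) gives
$$\mathbb P(m\lambda_{\min}(\sigma_*)\le z)\le2(Cz)^\theta.$$
In particular, $R_\eta\to0$ for every small enough $\eta$. Together with (10) at $r=m$, this also gives a fixed interval $[a_1,a_2]\subset(0,\infty)$ that contains the spectrum of $m\sigma_*$ except with probability $Ce^{-m/C}$. For HS, any such interval whose interior contains the limit of $J$ works, by the Bai-Yin theorem [17, Chapter 5] and Gaussian concentration.

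We may assume $t=O(\ln m)$. Fix a small $\eta<a_1$, and let $q$ be the Chebyshev polynomial of degree $r=\lfloor t/2\rfloor$ on $[a_1,a_2]$. Then $|q|\le1$ on $[a_1,a_2]$ and $|q|\le(Cm)^r$ on $[0,m]$. On $[0,\eta]$ we have $|q|\ge\gamma^r/2$, where
$$\gamma=\frac{\sqrt{a_2-\eta}+\sqrt{a_1-\eta}}{\sqrt{a_2-\eta}-\sqrt{a_1-\eta}}>1 .$$
Matching the mean of $\operatorname{tr}q(m\sigma)^2$ gives
$$\mathbb P(m\lambda_{\min}(\sigma)\le\eta)\le4m\gamma^{-2r}\big(1+C(Cm)^{2r}e^{-m/C}\big).$$
This tends to zero once $\gamma^t/m\to\infty$. In that case $\mathcal E_\eta=0$ with probability tending to one, and (11) gives (2). For BH, this yields the constant $C_c$. For HS, $\gamma$ can be taken arbitrarily close to $\sqrt c$, which yields the stated threshold. ∎
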